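# THE EXACT ORDER OF TIME STEPPING FOR PROXIMAL MAPPINGS IN CONVEX HAMILTON-JACOBI THEORY

Claude

*Autonomous unpublished manuscript*

**Abstract** When a convex function on $\mathbb R^n$ is propagated by a fully convex Lagrangian satisfying the growth conditions of Rockafellar and Wolenski, its proximal mapping is known to be locally Lipschitz in time. We determine how accurately that mapping is recovered by time steps of length $h$. For any Runge-Kutta method with positive weights whose stability function has order $p$, the error on bounded sets is $O(h^{p/(p+1)})$ for the proximal mapping and $O(h^{2p/(p+1)})$ for the envelope. No smoothness, strict convexity or switching structure is assumed. An example in the plane shows that neither exponent can be raised. Orders one and two are reached for linear dynamics with separable costs by several standard methods. They are also reached in general by Gauss collocation, in terms of the number of stages, when the step is small and fixed.

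**Keywords:** Proximal mappings, Hamilton-Jacobi theory, convex analysis, Runge-Kutta methods, splitting, Gauss collocation, error estimates.

## 1. INTRODUCTION

Moreau [1] attached to each lsc, proper, convex function $f$ on $\mathbb R^n$ an *envelope* and a *proximal mapping*,

$$E(z)=\min_x\Big\{f(x)+\tfrac12\|x-z\|^2\Big\},\qquad P(z)=\operatorname{argmin}_x\Big\{f(x)+\tfrac12\|x-z\|^2\Big\}.\tag{1.1}$$

The mapping $P$ is nonexpansive, $\nabla E=I-P$, and the envelopes of $f$ and of its conjugate $f^*$ add up to $\frac12\|z\|^2$. The pairs $(P(z),z-P(z))$ fill out the graph of $\partial f$. Approximating $P$ therefore means approximating the subgradients of $f$, even where $f$ has kinks or infinite values.

We are concerned with the functions obtained from $f$ by minimizing over absolutely continuous arcs,

$$f_t(x)=\min\Big\{f(\xi(0))+\int_0^tL(\xi,\dot\xi)\,d\tau\ \Big|\ \xi(t)=x\Big\},\tag{1.2}$$

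under the assumptions of Rockafellar and Wolenski [2]:

(A1) $L$ is lsc, proper and convex on $\mathbb R^n\times\mathbb R^n$.

(A2) For some $\rho$, each set $\operatorname{dom}L(x,\cdot)$ is nonempty and lies at distance at most $\rho(1+\|x\|)$ from $0$.

(A3) $L(x,v)\ge\theta(\max\{0,\|v\|-\alpha\|x\|\})-\beta\|x\|$ for some constants $\alpha,\beta$ and some coercive, proper, nondecreasing $\theta$.

Each $f_t$ is then lsc, proper and convex. Let $E_t$ and $P_t$ be its envelope and proximal mapping. Rockafellar [3] proved that $P_t(z)$ is locally Lipschitz in $(t,z)$ and that $E_t(z)$ is of class $\mathcal C^{1+}$, however irregular the optimal arcs may be.

Thus $P_t$ moves by only $O(h)$ during a time step of length $h$. Is it also computed to within $O(h)$ when (1.2) is replaced by time stepping? And can a method of high order be of any use when nothing in the problem is smooth?

By a *method* we mean a Runge-Kutta array $\mathbf A=(a_{ij})$, $b=(b_i)$, $1\le i,j\le s$, with $b_i>0$ and $\sum b_i=1$. For $h=t/N$, a *discrete arc* consists of a point $x_0$ and velocities $V_{ki}$, $0\le k<N$. These determine

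$$x_{k+1}=x_k+h\sum_ib_iV_{ki},\qquad X_{ki}=x_k+h\sum_ja_{ij}V_{kj}.\tag{1.3}$$

The counterpart of (1.2) is the convex function

$$f^N_t(x)=\inf\Big\{f(x_0)+h\sum_{k,i}b_iL(X_{ki},V_{ki})\ \Big|\ x_N=x\Big\}.\tag{1.4}$$

We write $E^N_t$ and $P^N_t$ for the envelope and proximal mapping of its closure, which will be proper in every case considered. The *order* of the method is the largest $p\ge1$ for which

$$R(w):=1+w\,b^T(I-w\mathbf A)^{-1}\mathbf 1=e^w+O(w^{p+1}).\tag{1.5}$$

This is the order on linear equations, which is at least the classical order.

Higher-order estimates in optimal control usually rest on smooth data, a coercivity condition and regularity of the optimal control. See Hager [4] and Dontchev, Hager and Veliov [5], and see [6] for Gauss collocation. For nonsmooth problems the customary order for the optimal value is one, as in [7], and this yields only $O(h^{1/2})$ for proximal points. Sharper results for bang-bang problems, such as [8], use the switching structure of the solution. Closest to ours is the second-order approximation of reachable sets of linear systems by Veliov [9], which corresponds to linear dynamics without running cost. We know of no estimate beyond first order in the value that covers all of (A1)–(A3).

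Our main result provides such an estimate. Its second part refers to the Hamiltonian

$$H(x,y)=\sup_v\{\langle v,y\rangle-L(x,v)\}.\tag{1.6}$$

**Theorem 1.** *Assume (A1), (A2), (A3), and fix a method with positive weights and order $p$.*

*(a) For each lsc, proper, convex $f$ and each $T,r>0$, there are $C,h_0>0$ such that*

$$|E^N_t(z)-E_t(z)|\le Ch^{2p/(p+1)},\qquad\|P^N_t(z)-P_t(z)\|\le Ch^{p/(p+1)}$$

*whenever $0<t\le T$, $\|z\|\le r$ and $h=t/N\le h_0$.*

*(b) Suppose $H$ is globally Lipschitz, with constant $\kappa_x$ in $x$ and $\kappa_y$ in $y$. Then for all such $f$ and all $t>0$, $N\ge1$, one has everywhere*

$$f_t-\varepsilon\le f^N_t\le f_t+\varepsilon,\qquad\|P^N_t-P_t\|\le\sqrt{2\varepsilon},\tag{1.7}$$

*where $\varepsilon=C\kappa_x\kappa_y\,t^2N^{-2p/(p+1)}$ and $C$ depends only on the method.*

The orders for $P_t$ are thus $1/2$ for Euler's method, $2/3$ for the midpoint rule, and $4/5$ for the classical fourth-order method. Section 4 shows that they are exact in the plane, so that no fixed method has first order on the whole class. Section 5 describes two ways of recovering first order.

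The proof averages an optimal arc over a time window of length $\ell$. The $\mathcal C^{1+}$ property in [3] suggests that this should cost only $O(\ell^2)$, while the averaged arc can be followed with error $O(h^p\ell^{1-p})$. Combining mollification with convexity is an idea familiar from Krylov's work on Bellman equations [10]. The exponent $p/(p+1)$ is known from linear difference schemes for data having one derivative [11]. The difficulty here is that $L$ may be infinite. Every discrete velocity has to be a true convex combination of velocities of the arc, although the conditions for high order call for signed combinations.

## 2. DUALITY FRAMEWORK

We use the following facts from [2], [3]. The function $H$ is finite, concave in $x$ and convex in $y$, hence locally Lipschitz. Every globally Lipschitz concave-convex function arises in this way from some $L$ satisfying (A1)–(A3). The dual Lagrangian

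$$\tilde L(y,w)=L^*(w,y)=\sup_x\{\langle w,x\rangle+H(x,y)\}\tag{2.1}$$

again satisfies (A1)–(A3), and it propagates $f^*$ to $(f_t)^*$. A tilde will mark objects belonging to this dual problem, so that $E_t(z)+\tilde E_t(z)=\frac12\|z\|^2$. For each $(t,z)$ there are arcs $\xi,\eta$ on $[0,t]$ with

$$\begin{gathered}\dot\xi\in\partial_yH(\xi,\eta),\qquad-\dot\eta\in\partial_xH(\xi,\eta)\quad\text{a.e.},\\ \eta(0)\in\partial f(\xi(0)),\qquad\xi(t)=P_t(z),\qquad\eta(t)=z-P_t(z).\end{gathered}\tag{2.2}$$

These arcs are optimal for the primal and dual problems, respectively.

For the rest of this section, $0<t\le T$ and $\|z\|\le r$.

**Lemma 1.** *The functions $\xi$, $\eta$, $\dot\xi$, $\dot\eta$, $L(\xi,\dot\xi)$ and $\tilde L(\eta,\dot\eta)$ are essentially bounded, uniformly in $(t,z)$.*

**Proof.** We may take $\alpha,\beta\ge0$. Put $m=\int_0^t\max\{0,\|\dot\xi\|-\alpha\|\xi\|\}\,d\tau$. Gronwall's inequality gives $\|\xi\|_\infty\le e^{\alpha T}(\|P_t(z)\|+m)$. By (A3) and an affine minorant of $f$, for every $\lambda>0$ there is $c_\lambda$ with

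$$E_t(z)\ge f_t(\xi(t))\ge\lambda m-c_\lambda-c\|\xi\|_\infty,$$

where $c$ is independent of $\lambda$. Both $E_t(z)$ and $P_t(z)$ are bounded, being continuous on $[0,\infty)\times\mathbb R^n$. A large $\lambda$ therefore bounds $m$ and $\xi$. The dual problem bounds $\eta$ in the same way.

The derivatives are then bounded by (2.2). So are $L(\xi,\dot\xi)=\langle\dot\xi,\eta\rangle-H(\xi,\eta)$ and $\tilde L(\eta,\dot\eta)=\langle\xi,\dot\eta\rangle+H(\xi,\eta)$. □

The dual problem will be discretized by the *adjoint method* of [4]. It has the same weights, and its coefficients are defined by

$$b_i\tilde a_{ij}+b_ja_{ji}=b_ib_j.\tag{2.3}$$

Let $(y_k,Y_{ki},W_{ki})$ be a discrete arc for the adjoint method. Expanding (1.3) and using (2.3), we obtain

$$\langle x_{k+1},y_{k+1}\rangle-\langle x_k,y_k\rangle=h\sum_ib_i\big(\langle V_{ki},Y_{ki}\rangle+\langle X_{ki},W_{ki}\rangle\big).\tag{2.4}$$

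Scalar arcs with $hV=wX$ and $hW=-wY$ show that $\tilde R(-w)R(w)=1$. Hence the adjoint method also has order $p$.

By (2.4) and Fenchel's inequality, the costs of any primal and dual discrete arcs add up to at least $\langle x_N,y_N\rangle$. If arcs of finite cost exist on both sides, then $f^N_t$ and $\tilde f^N_t$ are proper and

$$f^N_t(x)+\tilde f^N_t(y)\ge\langle x,y\rangle,\qquad E^N_t(z)+\tilde E^N_t(z)\ge\tfrac12\|z\|^2.\tag{2.5}$$

The second inequality follows from the first, because

$$\langle x,y\rangle+\tfrac12\|x-z\|^2+\tfrac12\|y-z\|^2=\tfrac12\|x+y-z\|^2+\tfrac12\|z\|^2.$$

Say that a discrete arc *$\varepsilon$-follows* $\xi$ if

$$x_0=\xi(0),\qquad\|x_N-\xi(t)\|\le\varepsilon,\qquad h\sum_{k,i}b_iL(X_{ki},V_{ki})\le\int_0^tL(\xi,\dot\xi)\,d\tau+\varepsilon.$$

**Lemma 2.** *Let $\varepsilon\le1$. Suppose that $\xi$ in (2.2) can be $\varepsilon$-followed, and that the same holds for $\eta$, with $\tilde L$ and the adjoint method. Then*

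$$|E^N_t(z)-E_t(z)|\le C\varepsilon,\qquad\|P^N_t(z)-P_t(z)\|\le C\sqrt\varepsilon,$$

*where $C$ depends only on $f,L,T,r$.*

**Proof.** Optimality of $\xi$ gives

$$E^N_t(z)\le f^N_t(x_N)+\tfrac12\|x_N-z\|^2\le E_t(z)+C\varepsilon.$$

Likewise $\tilde E^N_t(z)\le\tilde E_t(z)+C\varepsilon$, so (2.5) yields $E^N_t(z)\ge E_t(z)-C\varepsilon$. Thus $x_N$ is a $2C\varepsilon$-minimizer in the strongly convex problem defining $P^N_t(z)$, and $\|x_N-P^N_t(z)\|^2\le4C\varepsilon$. Finally, $\|x_N-P_t(z)\|\le\varepsilon$. □

## 3. AVERAGING IN TIME

An *averaging* for a method with $N$ steps is a family of bounded measurable functions $\psi_{ki}\ge0$ on $[0,N]$ such that

$$\int_0^N\psi_{ki}\,d\sigma=1,\qquad\sum_{k,i}b_i\psi_{ki}\equiv1.\tag{3.1}$$

For a Lipschitz arc $\xi$ on $[0,t]$, set

$$\bar X_{ki}=\int_0^N\psi_{ki}(\sigma)\xi(h\sigma)\,d\sigma,\qquad\bar V_{ki}=\int_0^N\psi_{ki}(\sigma)\dot\xi(h\sigma)\,d\sigma.$$

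Joint convexity of $L$ gives, through Jensen's inequality,

$$h\sum_{k,i}b_iL(\bar X_{ki},\bar V_{ki})\le\int_0^tL(\xi,\dot\xi)\,d\tau.\tag{3.2}$$

By (3.1), the discrete arc that starts at $\xi(0)$ with velocities $\bar V_{ki}$ ends exactly at $\xi(t)$. Its stage points $X^0_{ki}$ satisfy

$$X^0_{ki}-\bar X_{ki}=h\int_0^N\Delta_{ki}(\sigma)\dot\xi(h\sigma)\,d\sigma,$$

where

$$\Delta_{ki}(\sigma)=\sum_{l<k}\sum_jb_j\psi_{lj}(\sigma)+\sum_ja_{ij}\psi_{kj}(\sigma)-\int_\sigma^N\psi_{ki}.\tag{3.3}$$

We call $\delta_k=\max_i\|\Delta_{ki}\|_{L^1}$ the *defects* of the averaging. They do not involve $L$, and

$$\|X^0_{ki}-\bar X_{ki}\|\le h\delta_k\|\dot\xi\|_\infty.\tag{3.4}$$

**Lemma 3.** *Suppose that a method and its adjoint each have an averaging with $\sum_k\delta_k\le D$ and $\max_k\delta_k\le D'$.*

*(a) Let $\Lambda$ bound all the sums $\sum_j|a_{ij}|$ and $\sum_j|\tilde a_{ij}|$. There are $C,\varepsilon_0>0$, depending only on $f,L,T,r,\Lambda$, such that*

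$$|E^N_t(z)-E_t(z)|\le Ch^2D,\qquad\|P^N_t(z)-P_t(z)\|\le Ch\sqrt D$$

*for $t\le T$ and $\|z\|\le r$, provided that $h$, $hD'$ and $h^2D$ are at most $\varepsilon_0$.*

*(b) If $H$ is globally Lipschitz, then (1.7) holds with $\varepsilon=\kappa_x\kappa_yh^2D$.*

**Proof.** We begin with (b). Here $L$ is finite only where $\|v\|\le\kappa_y$, and

$$L(x',v)\le L(x,v)+\kappa_x\|x'-x\|.$$

Applying (3.2) and (3.4) to any arc of finite cost, we get $f^N_t\le f_t+\varepsilon$. In the dual problem the two constants change places, so $\tilde f^N_t\le(f_t)^*+\varepsilon$. Then (2.5) gives $f^N_t\ge(f_t)^{**}-\varepsilon=f_t-\varepsilon$. Adding the strong convexity inequalities at the two proximal points gives $\|P^N_t-P_t\|^2\le2\varepsilon$.

In (a), the value $L(X^0_{ki},\bar V_{ki})$ may be infinite, so the velocities need a correction. Take $\xi$ from (2.2), and let $r_1$ be the bound from Lemma 1. Choose a simplex containing the ball of radius $r_1+1$ about $0$, and a point of $\operatorname{dom}L(x,\cdot)$ at each vertex $x$. Interpolation gives an affine map $\nu$ such that $L(x,\nu(x))$ is bounded above on that ball. Define

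$$v_{ki}(e)=(1-\|e\|)\bar V_{ki}+\|e\|\,\nu(\bar X_{ki})+\nu(e)-\nu(0).$$

For $0<\|e\|\le1$, the pair $(\bar X_{ki}+e,v_{ki}(e))$ is the convex combination, with weights $1-\|e\|$ and $\|e\|$, of $(\bar X_{ki},\bar V_{ki})$ and $(x',\nu(x'))$, where $x'=\bar X_{ki}+e/\|e\|$. Moreover $L$ is bounded below on bounded sets. Hence there is a uniform constant $c$ such that $v_{ki}$ is $c$-Lipschitz on $\mathbb R^n$ and

$$L(\bar X_{ki}+e,v_{ki}(e))\le L(\bar X_{ki},\bar V_{ki})+c\|e\|\qquad\text{for }\|e\|\le1.\tag{3.5}$$

If $hc\Lambda\le\frac12$, the contraction principle solves (1.3), step by step, with

$$x_0=\xi(0),\qquad V_{ki}=v_{ki}(X_{ki}-\bar X_{ki}).$$

Put $e_k=\max_i\|X_{ki}-\bar X_{ki}\|$. Since $v_{ki}(0)=\bar V_{ki}$, we get from (3.4) that

$$e_k\le2r_1h\delta_k+2ch\sum_{l<k}e_l.$$

The discrete Gronwall inequality gives $h\sum_ke_k\le2r_1e^{2cT}h^2D$. It follows that every $e_k$ is at most $1$ when $\varepsilon_0$ is small.

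By (3.2) and (3.5), this arc $\varepsilon$-follows $\xi$ with $\varepsilon=ch\sum_ke_k\le Ch^2D$. The same construction applies to $\eta$, and Lemma 2 finishes the proof. □

It remains to find averagings with small defects. We use a different kernel at each stage, so that only the order of $R$ matters.

**Lemma 4.** *A method of order $p$ has, for every $N$, an averaging with*

$$\sum_k\delta_k\le CN^{2/(p+1)},\qquad\max_k\delta_k\le CN^{1/(p+1)},$$

*where $C$ depends only on the method.*

**Proof.** The constant family $\psi_{ki}=1/N$ is an averaging with $\delta_k\le CN$. It takes care of any bounded range of $N$, so we assume that $N$ is large.

Let $\pi_i$ be the Taylor polynomial at $0$, through degree $p-1$, of

$$\frac{w}{e^w-1}\,\big[(I-w\mathbf A)^{-1}\mathbf 1\big]_i.\tag{3.6}$$

Then $\pi_i(0)=1$. The weighted sum of the functions (3.6) is $(R(w)-1)/(e^w-1)=1+O(w^p)$, so $\sum_ib_i\pi_i\equiv1$.

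Put $M=\lceil N^{1/(p+1)}\rceil$. Let $\phi$ be the probability density proportional to $(1-\sigma^2/M^2)_+^{3p+3}$, and let $\gamma_i=\pi_i(-d/d\sigma)\phi$. Then $\int\gamma_i=1$ and $\sum_ib_i\gamma_i=\phi$. For $\sigma\in[0,N]$ define

$$\psi_{ki}(\sigma)=\begin{cases}M^{-1}\int_{\sigma-M}^{\infty}\phi&\text{if }k<M,\\[3pt]\int_0^1\gamma_i(\sigma-k-\tau)\,d\tau&\text{if }M\le k<N-M,\\[3pt]M^{-1}\int_{-\infty}^{\sigma-N+M}\phi&\text{if }k\ge N-M.\end{cases}$$

Each of these functions has integral $1$; in the first and last cases this is because $\phi$ is even. Their weighted sum telescopes to $\int\phi=1$. Thus (3.1) holds, although the middle functions may take negative values. We first estimate the defects and then repair the signs.

To estimate $\|\Delta_{ki}\|_{L^1}$, it suffices to bound $|X^0_{ki}-\bar X_{ki}|$ for $h=1$ and all scalar arcs with $|\dot\xi|\le1$. For $k<M$, both points are within $CM$ of $\xi(0)$. For $k\ge N-M$, both are within $CM$ of $\xi(N)$. So $\delta_k\le CM$ in these two ranges.

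For the middle range, introduce

$$\zeta(\tau)=\int\phi(\sigma-\tau)\xi(\sigma)\,d\sigma,\qquad M\le\tau\le N-M.$$

We have $|\zeta^{(p)}|\le\|\phi^{(p-1)}\|_{L^1}\le CM^{1-p}$. Also,

$$\bar X_{ki}=\int_k^{k+1}\pi_i(d/d\tau)\zeta\,d\tau,\qquad\bar V_{ki}=\int_k^{k+1}\pi_i(d/d\tau)\zeta'\,d\tau.$$

The first $M$ steps lead to $x_M=\zeta(M)$. Since $\sum b_i\pi_i=1$, it follows that $x_k=\zeta(k)$ throughout the middle range.

Now expand in Taylor series at $k$. Integration over $[k,k+1]$ contributes the factor $(e^w-1)/w$, which cancels the first factor in (3.6). Therefore

$$\bar X_{ki}=\sum_{m=0}^{p-1}(\mathbf A^m\mathbf 1)_i\,\zeta^{(m)}(k)+O(M^{1-p}),\qquad\bar V_{ki}=\sum_{m=0}^{p-2}(\mathbf A^m\mathbf 1)_i\,\zeta^{(m+1)}(k)+O(M^{1-p}).$$

Consequently

$$X^0_{ki}=\zeta(k)+\sum_ja_{ij}\bar V_{kj}=\bar X_{ki}+O(M^{1-p}).$$

Altogether, $\max\delta_k\le CM$ and $\sum\delta_k\le C(M^2+NM^{1-p})$. These are the bounds claimed.

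To repair the signs, write $u=1-\sigma^2/M^2$ for $|\sigma|<M$. For $m<p$,

$$|\phi^{(m)}|\le CM^{-1-m}u^{3p+3-m}\le C\phi\,(Mu)^{-m}.$$

Hence $\gamma_i\ge0$ wherever $Mu$ exceeds a suitable constant. Elsewhere $|\gamma_i|\le CM^{-3p-4}\le CN^{-3}$. So $\psi_{ki}\ge-C_1N^{-3}$ for some constant $C_1$.

Replace $\psi_{ki}$ by $(1-\lambda)\psi_{ki}+\lambda/N$, where $\lambda=C_1N^{-2}$. The new family is nonnegative and still satisfies (3.1). Because (3.3) is linear in the family, each defect grows by at most $C/N$. □

**Proof of Theorem 1.** Apply Lemma 4 to the method and to its adjoint. We may then take

$$h^2D=Ct^2N^{-2p/(p+1)}=Ct^{2/(p+1)}h^{2p/(p+1)},\qquad hD'=Ct^{1/(p+1)}h^{p/(p+1)}.$$

Both parts follow from Lemma 3. □

## 4. SHARPNESS OF THE EXPONENTS

A Lipschitz Hamiltonian can rotate a disk of radius $r$ with angular speed $1/r$. A method of order $p$ loses track of that rotation when $r$ is about $h^{p/(p+1)}$. By nesting such disks, we get a single problem on which the exponents in Theorem 1 are exact.

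**Theorem 2.** *Fix a method with positive weights and order $p$, and any positive sequence $\varepsilon_N\to0$. Let $n=2$ and $f(x)=\frac12x_1^2$. There is a concave-convex $H$, with Lipschitz constant at most $1$ in each argument, such that for infinitely many $N$,*

$$\max_{\|z\|\le1}\|P^N_1(z)-P_1(z)\|\ge\varepsilon_NN^{-p/(p+1)},\qquad\max_{\|z\|\le1}|E^N_1(z)-E_1(z)|\ge\varepsilon_N^2N^{-2p/(p+1)}.$$

**Proof.** Identify $\mathbb R^2$ with $\mathbb C$, and put

$$G(x,y)=\max_{|v|\le1}\{\langle v,y\rangle-|v-\mathrm ix|\}.$$

This function is concave-convex and $1$-Lipschitz in each argument. It satisfies $-|x|\le G(x,y)\le|y|$, and

$$G(x,y)\ge\langle\mathrm ix,y\rangle\ \text{ if }|x|\le1,\qquad G(x,y)\le\langle\mathrm ix,y\rangle\ \text{ if }|y|\le1.\tag{4.1}$$

We take

$$H(x,y)=\sum_{j\ge1}\kappa_jr_j\,G(x/r_j,y/r_j),\qquad\omega_j=\sum_{m\le j}\kappa_m/r_m,$$

with parameters chosen as follows. Write

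$$R(w)=\exp\big(w+\gamma w^{p+1}+O(w^{p+2})\big),$$

where $\gamma$ is real and nonzero. Start with $\kappa_1=\frac12$ and $r_0=1$. Given $\kappa_j$, choose $N_j$ larger than its predecessors and so large that $\varepsilon_{N_j}\le\kappa_j/j$ and the equation

$$\omega_j=|\gamma|^{-1/(p+1)}N_j^{p/(p+1)}\tag{4.2}$$

determines a radius $r_j\in(0,r_{j-1}]$. Then set $\kappa_{j+1}=\min\{\kappa_j/2,\,r_j/j\}$. This gives $\sum\kappa_j\le1$ and $\sum_{m>j}\kappa_m\le2r_j/j$.

Fix a large $j$, and write $r,\omega,N$ for $r_j,\omega_j,N_j$, with $h=1/N$. Use (4.1) for the first $j$ terms of $H$, and $-|x|\le G\le|y|$ for the others. Through (2.1) and the conjugacy in (1.6), we obtain

$$L(x,\mathrm i\omega x)\le2r^2/j\ \text{ for }|x|\le r,\qquad\tilde L(y,\mathrm i\omega y)\le2r^2/j\ \text{ for }|y|\le r.\tag{4.3}$$

Consider discrete arcs with $V_{ki}=\mathrm i\omega X_{ki}$. Since $\omega h\to0$ as $j\to\infty$, they exist and satisfy

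$$x_k=R(\mathrm i\omega h)^kx_0,\qquad X_{ki}=(1+o(1))x_k.$$

By (4.2), uniformly for $k\le N$,

$$R(\mathrm i\omega h)^k=\exp\big(\mathrm i\omega kh+\lambda k/N+o(1)\big),\qquad\lambda=\mathrm i^{p+1}\operatorname{sgn}\gamma.\tag{4.4}$$

Thus $x_N=\mu x_0$ with $\mu=R(\mathrm i\omega h)^N$, and $|X_{ki}|\le3|x_N|$. Similarly, because $\tilde R(w)=1/R(-w)$, dual arcs with $W_{ki}=\mathrm i\omega Y_{ki}$ satisfy $y_N=y_0/\bar\mu$ and $|Y_{ki}|\le3|y_N|$.

The functions $x\mapsto f(x/\mu)$ and $y\mapsto f^*(\bar\mu y)$ are conjugate to each other, and their proximal mappings fix $0$. The envelope of the first is

$$e_\mu(z)=\frac{\langle z,\mu\rangle^2}{2|\mu|^2(1+|\mu|^2)}.$$

Let $|z|\le r/3$, and take for $x_N$ and $y_N$ the two proximal points of $z$. Both have modulus at most $r/3$, so (4.3) applies at every stage. Hence

$$E^N_1(z)\le e_\mu(z)+2r^2/j,\qquad\tilde E^N_1(z)\le\tfrac12|z|^2-e_\mu(z)+2r^2/j.$$

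In view of (2.5), we have $|E^N_1-e_\mu|\le2r^2/j$ on this disk. The same argument with exact rotations gives $|E_1-e_{\exp(\mathrm i\omega)}|\le2r^2/j$ there.

The quadratic form $e_\mu$ determines $\mu$ up to sign. By (4.4), $\mu e^{-\mathrm i\omega}$ tends to $e^\lambda\ne\pm1$. By rotational symmetry, there is therefore $c>0$ such that, for all large $j$, the oscillation of $E^N_1-E_1$ on the disk $|z|\le r/3$ is at least $cr^2$.

The gradient of this difference is $P_1-P^N_1$. So the two maxima in the theorem are at least $cr$ and $cr^2/2$, respectively. Finally,

$$r\ge\kappa_j/\omega_j\ge j\,|\gamma|^{1/(p+1)}\varepsilon_NN^{-p/(p+1)},$$

which gives the assertion for all large $j$. □

## 5. RECOVERING FIRST ORDER

No method can do better than first order in the number $sN$ of stage points. To see this, take $n=1$, $f=0$ and $H(x,y)=y-|x|$. Then $f_1(x)=x^2-x+\frac12$ on $[0,1]$, whereas $f^N_1$ is piecewise affine with at most $sN$ kinks. On some subinterval of $[-1,2]$ of length $1/(sN+1)$, the mapping $P^N_1$ has slope $1$ while $P_1$ has slope $\frac13$. The errors in $P_1$ and $E_1$ are thus at least constant multiples of $(sN)^{-1}$ and $(sN)^{-2}$.

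There are two situations in which these limits are reached. The first concerns the control Lagrangians singled out in [3], which can be written as

$$L(x,v)=g(x)+q(v-Ax).\tag{5.1}$$

Here $g$ is finite and convex, and $q$ is lsc, proper, convex and coercive. Control constraints are built into $q$. Denote the nodes of a method and its adjoint by $c_i=\sum_ja_{ij}$ and $\tilde c_i=\sum_j\tilde a_{ij}$.

**Theorem 3.** *Let $L$ have the form (5.1). Suppose the method has positive weights and order at least $2$, and that all $c_i$ and $\tilde c_i$ lie in $[0,1]$. Then Theorem 1(a) holds with the bounds $Ch^2$ for $E_t$ and $Ch$ for $P_t$.*

The hypothesis covers the midpoint and trapezoidal rules, Heun's second-order method, and the classical fourth-order method. When $A=0$, the trapezoidal rule is Strang splitting: one adds $\frac h2g$, takes the inf-convolution with $hq(\cdot/h)$, and adds $\frac h2g$ again.

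**Proof.** The dual Lagrangian $q^*(y)+g^*(w+A^Ty)$ is again of the form (5.1). By Lemma 2, it is therefore enough to $Ch^2$-follow the arc $\xi$ in (2.2). Put $u=\dot\xi-A\xi$. All estimates below are uniform by Lemma 1.

For a continuous function $w$ on $[0,t]$, set $[w]_0=w(0)$ and $[w]_N=w(t)$. For $0<k<N$, let $[w]_k$ be the mean of $w$ over the interval of length $h$ centered at $kh$. When $w$ is absolutely continuous,

$$[w]_{k+1}-[w]_k=h\int_0^t\psi_k\dot w\,d\tau.$$

Here the $\psi_k$ are probability densities with $h\sum_k\psi_k\equiv1$, and $\psi_k$ is supported within distance $h$ of $(k+\frac12)h$. Define

$$u_k=\int_0^t\psi_ku\,d\tau,\qquad\bar X_{ki}=(1-c_i)[\xi]_k+c_i[\xi]_{k+1}.$$

Since $\sum b_ic_i=\frac12$ and $0\le c_i\le1$, Jensen's inequality gives

$$\begin{gathered}h\sum_kq(u_k)\le\int_0^tq(u)\,d\tau,\\ h\sum_{k,i}b_ig(\bar X_{ki})\le\frac h2\sum_k\big(g([\xi]_k)+g([\xi]_{k+1})\big)\le\int_0^tg(\xi)\,d\tau+O(h^2).\end{gathered}\tag{5.2}$$

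The error term comes only from the two half-intervals at the ends, where $g(\xi)$ is Lipschitz.

Let $\Xi(\tau)=\int_0^\tau\xi$. Because $\xi$ is Lipschitz, both $[\Xi]_k$ and $h\sum_{l<k}\sum_jb_j\bar X_{lj}$ equal $\Xi(kh)+O(h^2)$. Integrating $\dot\xi=A\xi+u$ and applying $[\,\cdot\,]_k$, we find that

$$[\xi]_k=\xi(0)+h\sum_{l<k}\sum_jb_j(A\bar X_{lj}+u_l)+O(h^2).$$

Also $\int\psi_k\xi=\bar X_{kj}+O(h)$ for each $j$, and hence

$$\bar X_{ki}=[\xi]_k+h\sum_ja_{ij}(A\bar X_{kj}+u_k)+O(h^2).$$

For small $h$, solve (1.3) with $x_0=\xi(0)$ and $V_{ki}=AX_{ki}+u_k$. The last two relations and Gronwall's inequality give $X_{ki}=\bar X_{ki}+O(h^2)$ and $x_N=\xi(t)+O(h^2)$. Since $g$ is locally Lipschitz, (5.2) shows that this arc $Ch^2$-follows $\xi$. □

For a general $L$, Theorem 2 rules out every fixed method, but the method can be allowed to grow. The *$s$-stage Gauss method* has as its nodes $c_i$ and weights $b_i$ those of Gauss quadrature on $[0,1]$. Its coefficients are determined by requiring $\sum_ja_{ij}V(c_j)=\int_0^{c_i}V$ for all polynomials $V$ of degree less than $s$.

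**Theorem 4.** *Assume (A1), (A2), (A3), and use the $s$-stage Gauss method. For each lsc, proper, convex $f$ and each $T,r>0$, there are $C,h_0>0$, independent of $s$, such that*

$$|E^N_t(z)-E_t(z)|\le Ch\,s^{-2},\qquad\|P^N_t(z)-P_t(z)\|\le C\sqrt h\,s^{-1}$$

*for $0<t\le T$, $\|z\|\le r$ and $h\le h_0$. If $H$ is globally Lipschitz, then (1.7) holds for every $N\ge1$ with $\varepsilon=C\kappa_x\kappa_yt^2/(Ns^2)$, where $C$ is an absolute constant.*

**Proof.** The quadrature is exact through degree $2s-1$. Integration by parts then shows that the method is its own adjoint. For a polynomial $V$ of degree less than $s$ with values $\pm1$ at the nodes, exactness gives $|\int_0^{c_i}V|\le\|V\|_{L^2(0,1)}=1$. Thus $\sum_j|a_{ij}|\le1$. By Lemma 3, it suffices to find an averaging with $\delta_k\le Cs^{-2}$.

Let $\Pi_m$ be the Legendre polynomials on $[-1,1]$. To a polynomial $\varphi=\sum\lambda_m(m+\frac12)\Pi_m$ associate the kernel

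$$K_\varphi(\tau,\sigma)=\sum_m\lambda_m(m+\tfrac12)\Pi_m(\tau)\Pi_m(\sigma)=\frac1\pi\int_0^\pi\varphi\Big(\tau\sigma+\sqrt{(1-\tau^2)(1-\sigma^2)}\cos\vartheta\Big)\,d\vartheta.$$

The second equality is Legendre's product formula. The kernel is symmetric, and it is nonnegative if $\varphi$ is. Furthermore, $K_\varphi(\tau,1)=\varphi(\tau)$ and $\int_{-1}^1K_\varphi(\tau,\sigma)\,d\sigma=\int_{-1}^1\varphi$.

Take $\varphi\ge0$ on $[-1,1]$, of degree less than $s$ and with integral $1$. Define

$$\psi_{ki}(\sigma)=2K_\varphi\big(2c_i-1,\,2(\sigma-k)-1\big)\quad\text{on }[k,k+1],$$

and $\psi_{ki}=0$ elsewhere. Exactness of the quadrature makes this an averaging. The function $\Delta_{ki}$ vanishes outside $[k,k+1]$. On that interval, rescaled to $[-1,1]$, it equals $\Delta(2c_i-1,\cdot)$, where

$$\Delta(\tau,\sigma)=\int_{-1}^\tau K_\varphi(\tau',\sigma)\,d\tau'+\int_{-1}^\sigma K_\varphi(\tau,\sigma')\,d\sigma'-1.$$

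From $(2m+1)\Pi_m=\Pi_{m+1}'-\Pi_{m-1}'$ we obtain

$$\Delta(\tau,\sigma)=\tfrac12\sum_{m\ge0}(\lambda_m-\lambda_{m+1})\big[\Pi_{m+1}(\tau)\Pi_m(\sigma)+\Pi_m(\tau)\Pi_{m+1}(\sigma)\big].$$

By the Christoffel-Darboux formula at $(\tau,-\sigma)$, each bracket is $\tau+\sigma$ times a linear combination of the products $\Pi_j(\tau)\Pi_j(\sigma)$. Hence $\Delta=(\tau+\sigma)K_\chi$ for some polynomial $\chi$. Setting $\sigma=1$ identifies it:

$$\chi(\tau)=\frac1{1+\tau}\int_{-1}^\tau\varphi\ \ge0.$$

Therefore $K_\chi\ge0$, and

$$\int_{-1}^1|\Delta(\tau,\sigma)|\,d\sigma\le2\int_{-1}^1\chi=2\int_{-1}^1\varphi(x)\log\frac2{1+x}\,dx.\tag{5.3}$$

Now choose the Jackson kernel

$$\varphi(\cos\vartheta)=c\left(\frac{\sin(m\vartheta/2)}{\sin(\vartheta/2)}\right)^6,\qquad m=\lceil s/3\rceil.$$

Its degree is $3(m-1)<s$, and its normalizing constant satisfies $c\le Cm^{-4}$. On $(0,\pi)$ we have $\sin\vartheta\,\log\frac2{1+\cos\vartheta}\le C\vartheta^3$. So the right side of (5.3) is at most

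$$Cm^{-4}\int_0^\pi\min\{m,\pi/\vartheta\}^6\,\vartheta^3\,d\vartheta\le Cm^{-2}\le Cs^{-2},$$

as required. □
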